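\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem*{theo}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{question}{Question}

\newcommand{\Ra}{\Rightarrow}
\newcommand*\lon{\mskip1mu{:}\mskip1mu}

\title{Essentially conditional information inequalities:\\
a random parallelogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of a theorem of Kaced and Romashchenko: no constant
multiple of a certain sum of six information quantities bounds $I(C\lon D)$,
although $I(C\lon D)=0$ whenever the sum is zero. We recast their example as a
random parallelogram in a finite abelian group. Four of the six quantities then
vanish for one and the same reason, and it only remains to compare the sum of
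the two sides with their difference.
\end{abstract}

\section{Introduction}

The following two implications were proved in~\cite{ZY97} and~\cite{KR11},
respectively:
\begin{align}
I(A\lon B|C)=I(A\lon B)=0 &\ \Ra\
  I(C\lon D)\le I(C\lon D|A)+I(C\lon D|B), \label{zy}\\
I(A\lon B|C)=H(C|AB)=0 &\ \Ra\
  I(C\lon D)\le I(C\lon D|A)+I(C\lon D|B)+I(A\lon B). \label{kr}
\end{align}
Throughout, random variables take finitely many values, $H$ and $I$ denote
Shannon entropy and mutual information, and logarithms are binary. Each of the
two implications shows that $C$ and $D$ are independent as soon as the sum
\[
\Delta=I(A\lon B|C)+I(A\lon B|D)+H(C|AB)+I(C\lon D|A)+I(C\lon D|B)+I(A\lon B)
\]
is equal to zero.

\begin{question}
When $\Delta$ is positive, is $I(C\lon D)$ at most a constant times $\Delta$?
\end{question}

This would be so if the hypotheses of \eqref{zy} or \eqref{kr} could be moved
to the right-hand side with Lagrange multipliers. Kaced and Romashchenko showed
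that the answer is negative.

\begin{theo}[\cite{KR12}]
For every constant $\kappa$ there are random variables $A,B,C,D$ with
$I(C\lon D)>\kappa\Delta$.
\end{theo}

Their proof studies how a random line meets a random parabola over a finite
field. The proof below needs no count of intersections, no tangents and no
quadratic residues. Besides the basic properties of entropy, it uses the
identities $s+t=t+s$ and $x^2-y^2=(x-y)(x+y)$. It is contained in
Section~\ref{example}, and Section~\ref{history} explains what it owes to
earlier work.

\section{Example}\label{example}

Build a random parallelogram in a finite abelian group $G$:
\begin{itemize}
\item take two independent random elements $S,T$ of $G$ as the sides;
\item take a uniformly random vertex $C\in G$, independent of $(S,T)$;
\item let the other vertices be $A=C+S$, \ $B=C+T$ \ and \ $D=C+S+T$.
\end{itemize}
The diagonals are $D-C=S+T$ and $A-B=S-T$.

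\begin{lemma}
Whatever the distributions of $S$ and $T$, we have
\[
I(A\lon B|C)=I(A\lon B|D)=I(C\lon D|A)=I(C\lon D|B)=0,
\]
\[
I(C\lon D)=\log|G|-H(S+T),\quad
I(A\lon B)=\log|G|-H(S-T),\quad
H(C|AB)=H(S,T)-H(S-T).
\]
\end{lemma}

\begin{proof}
Once $S$ and $T$ are fixed, each vertex is a translate of $C$. So each vertex
$V$ is uniform on $G$ and independent of $(S,T)$. Its two neighbours have the
form $V\pm S$ and $V\pm T$, hence they are independent given $V$. The four
choices of $V$ give the first line.

Next, $I(C\lon D)=H(D)-H(D|C)=\log|G|-H(S+T)$, and the same computation on the
other diagonal gives $I(A\lon B)$. Finally, $(A,B,C)$ and $(B,S,T)$ determine
each other, and so do $(A,B)$ and $(B,S-T)$. Thus
$H(C|AB)=H(B,S,T)-H(B,S-T)=H(S,T)-H(S-T)$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $p$ be an odd prime and $G=(\mathbb{Z}/p\mathbb{Z})^2$. Take
\[
S=(X,X^2),\qquad T=(Y,Y^2),
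\]
where $X$ and $Y$ are independent uniform residues modulo $p$. Then
$H(S,T)=\log|G|=2\log p$.

The sum $S+T$ does not change when $X$ and $Y$ are swapped, so it takes at most
$p(p+1)/2$ values. By the lemma,
\[
I(C\lon D)\ \ge\ \log\frac{2p}{p+1}\ \ge\ \log\frac32 .
\]

The difference $S-T=\bigl(X-Y,\,(X-Y)(X+Y)\bigr)$ is zero exactly when $X=Y$,
which has probability $1/p$. Otherwise it determines $X-Y$ and $X+Y$, and hence
$X$ and $Y$. So every nonzero value that occurs has probability $1/p^2$, and
$H(S-T)=\frac1p\log p+\bigl(1-\frac1p\bigr)\,2\log p$. By the lemma,
\[
\Delta\ =\ 2\bigl(2\log p-H(S-T)\bigr)\ =\ \frac{2\log p}{p}.
\]
This tends to $0$, so $I(C\lon D)>\kappa\Delta$ for all sufficiently large
primes $p$.
\end{proof}

\paragraph{The idea in words:}

There are as many pairs of sides as there are elements of $G$. The difference
of the sides almost always remembers the pair, so it fills the group almost
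evenly: $A$ and $B$ are nearly independent, and together they nearly determine
$C$. The sum forgets the order of the sides, so it misses about half of the
group, and $C$ tells us about one bit of $D$.

\section{Historical comments and comparison}\label{history}

Zhang and Yeung's implication~\eqref{zy} was the first information inequality
of non-Shannon type. Kaced and Romashchenko first proved that \eqref{zy} and
\eqref{kr} admit no Lagrange multipliers by means of binary
distributions~\cite{KR11}. There the terms $I(C\lon D|A)$ and $I(C\lon D|B)$
keep the coefficient~$1$. The theorem above, in which all six terms may have
large coefficients, was obtained in~\cite{KR12} from a line $C$, a parabola $D$
and their two common points $A,B$. A variant that lets the points coincide, the
line being tangent in that case, appears in~\cite{KR12b}; see also the journal
paper~\cite{KR13}. Boege~\cite{Boege} revisits the configuration as a variety
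over a finite field.

The variant in~\cite{KR12b} is the closest earlier work, and our distribution
is a special case of it in other coordinates. Indeed, put $\Sigma=\{(x,x^2)\}$.
The map $(\xi,\eta)\mapsto(\xi,\eta-\xi^2)$ sends $C+\Sigma$ to a line and
$D-\Sigma$ to a parabola with leading coefficient $-2$, and these meet at the
images of $A$ and $B$. The value $(\log p)/p$ of $I(A\lon B)$ and $H(C|AB)$ is
also found there. What this note contributes is the parallelogram and the proof
that comes with it. In the geometric description the distribution is generated
from the line, so conditioning on a point or on the parabola calls for further
incidence counts, and $I(C\lon D)$ is obtained from the chance that a
discriminant is a square. In the parallelogram, one argument that involves no
field covers all four conditionings, and the discriminant is replaced by a
count of unordered pairs.

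The other ingredients are classical. That the nonzero differences of $\Sigma$
are distinct is the idea behind the Sidon sets of Erd\H{o}s and
Tur\'an~\cite{ET}; for the link between such sets and finite planes,
see~\cite{EM}. Adding an independent uniform element is a standard way to turn
the entropy of a sum into a mutual information, and the gap between $H(S+T)$
and $H(S-T)$ was studied by Lapidoth and Pete~\cite{LP}.

We close with a remark, not needed above, which shows that the lemma also
gives examples with no curves in them. For $n\ge2$ choose a prime $p$ with
$n^2<p<2n^2$. Let $G$ be the multiplicative group modulo $p$, and let $S,T$ be
independent and uniform on $\{1,\dots,n\}$. Erd\H{o}s~\cite{Erdos} proved that
the $n\times n$ multiplication table has $o(n^2)$ distinct entries, so the
lemma gives $I(C\lon D)\to\infty$. On the other hand, as $p>n^2$, the quotient
$S/T\in G$ determines the rational number $S/T$. Together with $R=\gcd(S,T)$ it
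therefore determines $(S,T)$, and the lemma gives $\Delta\le1+2H(R)$. This is
bounded independently of $n$, because $\Pr[R=r]\le r^{-2}$.

\begin{thebibliography}{10}

\bibitem{ZY97} Z.~Zhang, R.~W.~Yeung.
A non-Shannon-type conditional inequality of information quantities.
IEEE Transactions on Information Theory, 43 (1997), pp.~1982--1986.

\bibitem{KR11} T.~Kaced, A.~Romashchenko.
On essentially conditional information inequalities.
IEEE ISIT 2011, pp.~1935--1939. arXiv:1103.2545.

\bibitem{KR12} T.~Kaced, A.~Romashchenko.
Conditional and unconditional information inequalities: an algebraic example.
arXiv:1201.6398 (2012).

\bibitem{KR12b} T.~Kaced, A.~Romashchenko.
On the non-robustness of essentially conditional information inequalities.
IEEE ITW 2012. arXiv:1207.5458.

\bibitem{KR13} T.~Kaced, A.~Romashchenko.
Conditional information inequalities for entropic and almost entropic points.
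IEEE Transactions on Information Theory, 59 (2013), pp.~7149--7167.
arXiv:1207.5742.

\bibitem{Boege} T.~Boege.
The entropy profiles of a definable set over finite fields.
arXiv:2502.20355 (2025).

\bibitem{ET} P.~Erd\H{o}s, P.~Tur\'an.
On a problem of Sidon in additive number theory, and on some related problems.
Journal of the London Mathematical Society, 16 (1941), pp.~212--215.

\bibitem{EM} S.~Eberhard, F.~Manners.
The apparent structure of dense Sidon sets.
arXiv:2107.05744 (2021).

\bibitem{LP} A.~Lapidoth, G.~Pete.
On the entropy of the sum and of the difference of independent random
variables.
IEEE 25th Convention of Electrical and Electronics Engineers in Israel, 2008,
pp.~623--625.

\bibitem{Erdos} P.~Erd\H{o}s.
Some remarks on number theory (in Hebrew).
Riveon Lematematika, 9 (1955), pp.~45--48.

\end{thebibliography}
\end{document}
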